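# Universal Consistency of the $k$-Nearest Neighbor Rule under Strong Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Kumari's thesis proves that the $k$-nearest neighbor rule, trained on an i.i.d. sample, is universally weakly consistent in every separable metrically sigma-finite dimensional space. We determine how far independence can be relaxed in terms of the strong mixing coefficients $\alpha(m)$ of the sample. The theorem remains true whenever
$$\sum_{m\le n}\frac{\alpha(m)}{m}=o(\log k_n).$$
For stationary samples the same condition gives strong consistency, provided that ties have probability zero or $k_n/\log n\to\infty$. The condition is sharp for every mixing rate, every sequence $(k_n)$ and every uncountable complete separable metric space. No smoothness of the regression function and no joint densities are assumed.

## An Overview

Stone [21] proved that the $k$-nearest neighbor rule is universally weakly consistent in $\mathbb R^d$ when $k\to\infty$ and $k/n\to0$. The work of Cérou and Guyader [3], Preiss [20], and Assouad and Quentin de Gromard [1] extends this to metrically sigma-finite dimensional spaces. Kumari [15, Part II, Chapter 4] gave a direct proof, later published with Collins and Pestov [5], and obtained strong consistency without ties in finite metric dimension.

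Strong consistency is now known in complete separable sigma-finite dimensional spaces if there are no ties [16] or if $k_n/\log n\to\infty$ [4]. Pestov [19] showed that the rule is universally consistent in no other complete separable space. Unbounded responses are treated in [9]. All these results concern independent samples.

Some restriction on dependence is unavoidable, since no rule is consistent for all stationary ergodic samples [18]. Nearest neighbor methods for dependent data have been studied under various sufficient conditions in [2, 8, 11, 13]. We know of no necessary and sufficient condition in this literature, even on the real line. Our contributions are the following.

1. Weak consistency holds for identically distributed samples with $\sum_{m\le n}\alpha(m)/m=o(\log k_n)$ (Theorem 3.1(i)). The case $\alpha\equiv0$ is the main theorem of [15, Part II].
2. For stationary samples, both strong consistency results above hold under the same condition (Theorem 3.1(ii)).
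3. If a rate $a(m)$ violates the condition, the rule is inconsistent for some stationary sample with $\alpha(m)=O(a(m))$. On the real line this happens even without ties and with Bayes error zero (Theorem 4.4).

Corollary 4.5 combines these with [19] into one criterion involving the space, the mixing rate and $k_n$.

Section 1 contains the definitions and the only geometric lemma. Section 2 proves two laws of large numbers for local averages, and Section 3 derives the main theorem from them. Section 4 constructs the counterexamples, and Section 5 lists two open questions. The quoted probabilistic tools are stated in the appendix.

## 1. The $k$-Nearest Neighbor Rule

In this section we fix the setting and show that averages over neighborhoods of fixed mass are insensitive to small measures.

### 1.1 Dependent samples and consistency

Throughout, $(\Omega,\rho)$ is a separable metric space, with open and closed balls $B(x,r)$ and $\bar B(x,r)$. The integers $1\le k_n\le n$ satisfy $k_n\to\infty$ and $k_n/n\to0$.

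A *sample path* is a sequence $Z_i=(X_i,Y_i)$ of random elements of $\Omega\times\{0,1\}$ with a common law $\mu$. It is *stationary* if it is indexed by $\mathbb Z$ and its law is shift invariant. Let $\nu$ be the law of $X_i$, and let $\eta(x)=\mathbb P(Y_i=1\mid X_i=x)$. Put
$$\alpha(m)=\sup|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|,\qquad A(n)=\sum_{m=1}^n\frac{\alpha(m)}m,$$
where the supremum is over all $i$, $E\in\sigma(Z_j:j\le i)$ and $E'\in\sigma(Z_j:j\ge i+m)$. Since $\alpha$ is non-increasing,
$$\alpha(n)\log n\le A(n),\qquad A(n^3)\le3A(n).\tag{1.1}$$

Distance ties are broken uniformly at random. Let $U_i$ be independent uniform variables on $[0,1]$, independent of the data. Given $x$, order the indices $1,\dots,n$ lexicographically by $(\rho(x,X_i),U_i)$. Let $\eta_n(x)$ be the mean of the first $k_n$ labels, and let $g_n(x)=\mathbb I_{\{\eta_n(x)\ge1/2\}}$.

The error on an independent test point is $\ell_\mu(g_n)=\mu\{(x,y):g_n(x)\ne y\}$, and $\ell^*_\mu$ is the Bayes error. The rule is *weakly consistent* if $\mathbb E\,\ell_\mu(g_n)\to\ell_\mu^*$, and *strongly consistent* if $\ell_\mu(g_n)\to\ell^*_\mu$ almost surely. We use the standard bound
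$$0\le\ell_\mu(g_n)-\ell^*_\mu\le2\int|\eta_n-\eta|\,d\nu.\tag{1.2}$$
We say that $\nu$ has *no ties* if every sphere, including those of radius zero, is $\nu$-null.

### 1.2 Neighborhoods of fixed mass

**Definition 1.1** ([20, 15]). A family of balls is *unconnected* if none contains the center of another. A set $Q\subseteq\Omega$ has *metric dimension at most $\beta$ on scale $s>0$* if every finite unconnected family of closed balls, with centers in $Q$ and radii in $(0,s)$, covers each point of $\Omega$ at most $\beta$ times. The space is *metrically sigma-finite dimensional* if it is a countable union of such sets, with $\beta$ and $s$ allowed to vary.

These sets can be taken closed and increasing [5, Propositions 7.4 and 7.5].

For $0<p<1$ let $r_p(x)=\min\{r\ge0:\nu(\bar B(x,r))\ge p\}$. This function is 1-Lipschitz. As $p\to0$ it tends to zero on the support of $\nu$, which has full measure. Choose $t_p(x)\in[0,1]$ so that
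$$K_p(x,x')=\mathbb I_{\{\rho(x,x')<r_p(x)\}}+t_p(x)\,\mathbb I_{\{\rho(x,x')=r_p(x)\}}$$
satisfies $\int K_p(x,x')\,\nu(dx')=p$, taking $t_p(x)=0$ if the sphere is null. Then $K_p$ is Borel. For a finite Borel measure $\sigma$, write
$$\mathcal M_p\sigma(x)=\frac1p\int K_p(x,x')\,\sigma(dx').$$
The next proof adapts the counting argument of [15, Part II, Section 4.2].

**Lemma 1.2.** *Let $\Omega$ be metrically sigma-finite dimensional.*

*(i) For every $\varepsilon\in(0,1]$ there are $\delta,p_0\in(0,1)$ such that $\int\min(1,\mathcal M_p\sigma)\,d\nu\le\varepsilon$ whenever $p<p_0$ and $\sigma(\Omega)\le\delta$.*

*(ii) $\int|\mathcal M_p(\eta\nu)-\eta|\,d\nu\to0$ as $p\to0$.*

*Proof.* (i) Put $\tau=\varepsilon/4$. Choose a closed set $Q$ of metric dimension at most $\beta$ on scale $s$ with $\nu(Q)>1-\tau$. Choose $p_0$ with $\nu\{r_{p_0}\ge s\}<\tau$. Let $V$ be the Borel set of those $x\in Q$ for which
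$$\sigma(\bar B(x,r))>\tau\nu(\bar B(x,r))\quad\text{for some rational } r\in(0,s).$$
For $x\in V$, let $B_x$ be this ball for the first suitable $r$ in a fixed enumeration.

Suppose $x\in Q$, $r_p(x)<s$ and $\mathcal M_p\sigma(x)>\tau$. Then $\sigma-\tau\nu$ gives positive mass to the open or the closed ball of radius $r_p(x)$ at $x$. By continuity of measures, $x\in V$. The integral in (i) is therefore at most $3\tau+\nu(V)$.

To bound $\nu(V)$, draw $x_1,\dots,x_N$ independently from $\nu$, with empirical measure $\nu_N$. Call $i$ good if $x_i\in V$ and $\sigma(B_{x_i})>\tau\nu_N(B_{x_i})$. Go through the balls with good indices in order of decreasing radius, and keep a ball if its center is not yet covered. The kept balls are unconnected and cover all good centers. So the proportion of good indices is at most
$$\sum_{B\text{ kept}}\nu_N(B)\le\frac1\tau\sum_{B\text{ kept}}\sigma(B)\le\frac{\beta\sigma(\Omega)}\tau.$$
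By the law of large numbers, the expected proportion tends to $\nu(V)$. Thus $\delta=\tau^2/\beta$ works.

(ii) Choose a Lipschitz $f:\Omega\to[0,1]$ with $\int|f-\eta|\,d\nu\le\min(\delta,\varepsilon)$. Since $\mathcal M_p(|f-\eta|\nu)\le1$, part (i) bounds its integral by $\varepsilon$. Also $|\mathcal M_p(f\nu)-f|\le\min(1,\mathrm{Lip}(f)\,r_p)\to0$ almost everywhere. The upper limit in (ii) is therefore at most $2\varepsilon$. ∎

## 2. Local Averages of a Mixing Sequence

This section uses no geometry. Its hypothesis is an integral form of Stone's lemma.

**Definition 2.1.** Let $0<p\le1\le M$. A *$(p,M)$-kernel* is a Borel function $w:\Omega\times(\Omega\times\{0,1\})\to[0,1]$ with
$$\int w(x,z)\,\mu(dz)\le p\ \text{ for all }x,\qquad\int w(x,z)\,\nu(dx)\le Mp\ \text{ for all }z.$$
For a finite set $I$ of indices put
$$S_I(x)=\sum_{i\in I}w(x,Z_i),\qquad F(I)=\frac1{p|I|}\int|S_I-\mathbb ES_I|\,d\nu\le2M.$$

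A *dyadic block of level $j$* is a set of integers $(u2^j,(u+1)2^j]$. For $\lambda>0$ let $\Psi_I(x,\lambda)=1-e^{-\lambda S_I(x)}$. For a dyadic block $I$ with left and right halves $I^-$ and $I^+$, put
$$c_I(x,\lambda)=|\operatorname{Cov}(\Psi_{I^-},\Psi_{I^+})|.$$
Let $I^\circ$ be $I^-$ with its last $g$ indices removed, where $1\le g\le|I|/2$. We have $0\le\Psi_{I^-}-\Psi_{I^\circ}\le\lambda S_{I^-\setminus I^\circ}$ and $0\le\Psi_{I^+}\le\min(1,\lambda|I|)$. Hence
$$c_I\le|\operatorname{Cov}(\Psi_{I^\circ},\Psi_{I^+})|+\lambda gp\min(1,\lambda|I|).\tag{2.1}$$

### 2.1 Convergence in mean

We double blocks, as in Ibragimov's variance estimates [12], but work with Laplace transforms. All doublings together cost about $A(n)$. A deviation of the whole sum must show at about $\log(np)$ different scales of $\lambda$, and we compare these two quantities.

**Proposition 2.2.** *There is an absolute constant $C$ such that, for every $(p,M)$-kernel and $np\ge4$,*
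$$\mathbb EF([1,n])\le C\sqrt{\frac{1+MA(n)}{\log(np)}}.$$

*Proof.* All blocks in this proof are dyadic and contained in $[1,n]$. Put
$$\Delta_I(x,\lambda)=\mathbb Ee^{-\lambda S_I(x)}-e^{-\lambda\mathbb ES_I(x)}\ge0,$$
and set $c_I=\Delta_I$ for singletons. All the exponentials lie in $[0,1]$, so $\Delta_I\le\Delta_{I^-}+\Delta_{I^+}+c_I$. By induction,
$$\Delta_J\le\sum_{I\subseteq J}c_I.\tag{2.2}$$

*Upper bound.* Let $\kappa$ be the measure $\nu(dx)\,\lambda^{-2}d\lambda$ on $\Omega\times(0,1]$. Since $\int_0^\infty\min(1,\lambda s)^2\lambda^{-2}d\lambda=2s$, every set of indices $I$ satisfies
$$\|\Psi_I\|_{L^2(\kappa)}^2\le2\int S_I\,d\nu\le2Mp|I|.$$
For a block of level $j\ge1$, use (2.1) with $g=2^{\lfloor j/2\rfloor}$ and Lemma A.1. This gives
$$\int c_I\,d\kappa\le p|I|\Big(10M\alpha(2^{\lfloor j/2\rfloor})+(1+j)2^{-j/2}\Big).$$
For a singleton, $c_I\le\lambda^2p/2$, so $\int c_I\,d\kappa\le p/2$. Since $\sum_{2^i\le n}\alpha(2^i)\le2A(n)$, we obtain
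$$\sum_I\int c_I\,d\kappa\le C_1np\,(1+MA(n))\tag{2.3}$$
with an absolute constant $C_1$.

*Lower bound.* Consider the levels $j$ with $1\le2^jp\le\sqrt{np}$. There are at least $\frac14\log_2(np)$ of them. The intervals $\Lambda_j=\big((2^{j+1}p)^{-1},(2^jp)^{-1}\big]$ are disjoint subsets of $(0,1]$.

Let $J$ have level $j$, let $\lambda\in\Lambda_j$, and put $t=\lambda(S_J(x)-\mathbb ES_J(x))$. Then $\lambda\mathbb ES_J\le1$, and the negative part of $t$ satisfies $\mathbb Et_-=\frac12\mathbb E|t|$. Since $e^{-t}-1+t\ge t_-^2/2$,
$$\Delta_J=e^{-\lambda\mathbb ES_J}\,\mathbb E\{e^{-t}-1+t\}\ge\frac{\lambda^2}{8e}\big(\mathbb E|S_J-\mathbb ES_J|\big)^2.$$
By Jensen's inequality,
$$\int_{\Omega\times\Lambda_j}\Delta_J\,d\kappa\ge\frac{2^jp}{16e}\,(\mathbb EF(J))^2.$$

Let $f_j$ be the average of $\mathbb EF(J)$ over the blocks of level $j$, of which there are at least $n/2^{j+1}$. By (2.2),
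$$\frac{np}{32e}f_j^2\le\sum_I\int_{\Omega\times\Lambda_j}c_I\,d\kappa.$$
Sum over $j$ and use (2.3). For one of our levels,
$$f_j^2\le128eC_1\frac{1+MA(n)}{\log_2(np)}.$$
The blocks of this level cover all but fewer than $2^j$ indices. Therefore $\mathbb EF([1,n])\le f_j+2^{j+1}/n\le f_j+2/\sqrt{np}$. ∎

### 2.2 Almost sure convergence

We need two lemmas. The first bounds the probability of a deviation, and is useful however slowly $pT$ grows.

**Lemma 2.3.** *For $\varepsilon>0$ and $M\ge1$ there are $\gamma,C>0$ with the following property. Let $T$ and $b\ge2$ be powers of two, and let $g\ge1$ be an integer with $bg\le T$. If a $(p,M)$-kernel satisfies $\mathbb EF([1,T])\le\gamma$, then*
$$\mathbb P\big(F([1,T])>\varepsilon\big)\le C\Big(\alpha(g)\log b+\frac1b+\frac{bg}T\Big).$$

*Proof.* Put $\lambda=1/(pT)$, $S=S_{[1,T]}$ and $t=\lambda(S-\mathbb ES)\ge-1$. Let
$$W_0=\int t\,d\nu,\qquad W=\int e^{-t}\,d\nu.$$
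For $t\ge-1$ we have $t_-^2/2\le e^{-t}-1+t\le|t|$. Hence $\mathbb EW\le1+\gamma$ and
$$F([1,T])=W_0+2\int t_-\,d\nu\le W_0+2\sqrt{2(W-1+W_0)}.$$
Choose $\gamma$ with $\gamma+2\sqrt{6\gamma}\le\varepsilon$. Then $F([1,T])\le\varepsilon$ whenever $|W_0|\le\gamma$ and $|W-\mathbb EW|\le\gamma$. By Chebyshev's inequality it suffices to bound the two variances.

The variable $W_0$ is a centered average of functions of the $Z_i$ with values in $[0,M]$. So $\operatorname{Var}W_0\le M^2(2g/T+10\alpha(g))$.

Cut $[1,T]$ into $b$ equal blocks $J$. Define $W^*$ like $W$, but with the $b$ data blocks made independent, each keeping its law. Changing one block changes $W^*$ by at most $2eM/b$. The Efron–Stein inequality gives $\operatorname{Var}W^*\le e^2M^2/b$.

It remains to compare $W$ with $W^*$. At our fixed $\lambda$ we have $\|\Psi_I\|^2_{L^2(\nu)}\le\lambda Mp|I|$. Telescope over the dyadic blocks $I\subseteq[1,T]$ with $|I|>T/b$, and use (2.1) and Lemma A.1:
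$$\int\Big|\mathbb Ee^{-\lambda S}-\prod_J\mathbb Ee^{-\lambda S_J}\Big|\,d\nu\le\sum_I\int c_I\,d\nu\le5M\alpha(g)\log_2b+\frac{bg}T=:\theta.$$
The same argument on $(\Omega^2,\nu\otimes\nu)$, applied to $w(x,z)+w(x',z)$, gives the bound $2\theta$. Since $e^{\lambda\mathbb ES}\le e$, it follows that
$$|\mathbb EW-\mathbb EW^*|\le e\theta,\qquad|\mathbb EW^2-\mathbb E(W^*)^2|\le2e^2\theta.$$
Both variables lie in $[0,e]$, so $\operatorname{Var}W\le e^2M^2/b+4e^2\theta$. ∎

For the rest of this section the sample path is stationary. An event has *length $T$* if it belongs to $\sigma(Z_1,\dots,Z_T)$. Write $E(t)$ for the event $E$ applied to $(Z_{i+t})_i$, and put
$$d_n(E)=\frac1n\sum_{t=0}^{n-1}\mathbb I_{E(t)}.$$
The second lemma replaces many rare events by one. Compared with the union bound, it gains a factor $h_i$ in each term and pays the mixing coefficient only once.

**Lemma 2.4.** *Let $\delta>0$. Let $(E_i)$ be a countable family of events of lengths $T_i\ge T$ with $\mathbb P(E_i)\le\delta/2$, and let $h_i\ge1$ be integers. There is an event $E^*$ such that*
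$$\mathbb P(E^*)\le40\alpha(T)+\frac{32}{\delta^2}\sum_i\frac{\mathbb P(E_i)}{h_i}$$
*and, for all $i$ and $n$,*
$$d_n(E_i)\le2\delta+d_n(E^*)+\frac{4^{h_i}T_i}n.$$
*If the family is finite, $E^*$ has length $\max_i4^{h_i}T_i$.*

*Proof.* Fix $i$. Write $d_N=d_N(E_i)$, and let $d_N'$ be its shift by $-N$. Stationarity gives
$$\mathbb Ed_{2N}^2=\mathbb Ed_N^2-\tfrac14\mathbb E(d_N-d_N')^2,\qquad\mathbb Ed_N^2\le\mathbb P(E_i).$$
Hence some $N=2^sT_i$ with $h_i\le s<2h_i$ satisfies $\mathbb E(d_N-d_N')^2\le4\mathbb P(E_i)/h_i$.

Let $D_i^+=d_N$, and let $D_i^-$ be its shift by $-N-2T_i$. The first depends only on positive times, and the second only on times before $-T$. The extra shift by $2T_i$ changes $d_N'$, in $L^2$, by at most
$$\frac{4T_i}N\sqrt{\mathbb P(E_i)}\le2\sqrt{\mathbb P(E_i)/h_i}.$$
Therefore
$$\mathbb E(D_i^+-D_i^-)^2\le16\,\mathbb P(E_i)/h_i.\tag{2.4}$$

Put $E^*=\bigcup_i\{D_i^+\ge2\delta\}$. Its length is as claimed, because $N+T_i\le4^{h_i}T_i$. Averaging $D_i^+\le2\delta+\mathbb I_{E^*}$ over $n$ shifts gives the bound on $d_n(E_i)$.

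To bound $\mathbb P(E^*)$ we may assume that the family is finite. Let $\xi^\pm$ be the projection of the vector $\big((D_i^\pm/\delta-1)_+\big)_i$ onto the Euclidean unit ball. Then $\|\xi^+\|=1$ on $E^*$. By Markov's inequality $\mathbb P(\xi_i^\pm\ne0)\le1/2$, so Cauchy–Schwarz gives $\|\mathbb E\xi^\pm\|^2\le\frac12\mathbb E\|\xi^\pm\|^2$.

Let $v=\mathbb E\|\xi^+\|^2+\mathbb E\|\xi^-\|^2$. The projection is 1-Lipschitz, so Lemma A.1 and (2.4) give
$$v=2\mathbb E\langle\xi^-,\xi^+\rangle+\mathbb E\|\xi^+-\xi^-\|^2\le20\alpha(T)+\frac v2+\frac{16}{\delta^2}\sum_i\frac{\mathbb P(E_i)}{h_i}.$$
Since $\mathbb P(E^*)\le v$, the lemma follows. ∎

**Proposition 2.5.** *Let the sample path be stationary. For each $l\ge1$ let $w_l$ be a $(2^{-l},M)$-kernel, with associated functional $F_l$. Suppose that $l_n\to\infty$, $n2^{-l_n}\to\infty$ and $A(n)=o(\log(n2^{-l_n}))$. Then $F_{l_n}([1,n])\to0$ almost surely.*

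*Proof.* By (1.1), $\alpha(m)\to0$, so the path is ergodic. Below, $L$ ranges over large powers of two, and constants $C$ do not depend on $n$, $l$ or $L$.

*Step 1: reduction to frequencies.* Put $a_L=\alpha(2^{L/4})$. Let $h_L$ be the largest integer $h\le L$ such that
$$n\ge2^{l_n+7h}\quad\text{for all $n$ with }l_n\in[L,2L).\tag{2.5}$$
Then $h_L\to\infty$, and we claim that
$$A(2^{3L})=o(h_L),\qquad La_L=o(h_L).\tag{2.6}$$
If $h_L=L$, the first relation follows from $\alpha(m)\to0$. Otherwise some $n\ge2^L$ has $\log_2(n2^{-l_n})<7(h_L+1)$, and $A(2^{3L})\le3A(n)=o(h_L)$. The second relation follows from the first and (1.1).

Fix $\varepsilon>0$. For $l\in[L,2L)$ put
$$T_l=2^{l+h_L},\qquad E_l=\{F_l([1,T_l])>\varepsilon\},\qquad\pi_L=\max_{L\le l<2L}\mathbb P(E_l).$$
Proposition 2.2 and (2.6) give $\mathbb EF_l([1,T_l])\to0$. Markov's inequality, and Lemma 2.3 with $b=L$ and $g=2^{L/4}$, then give
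$$\pi_L\to0,\qquad\pi_L\le C(a_L\log L+1/L).\tag{2.7}$$

Average the centered sums over the windows $[t+1,t+T_l]$, $0\le t<n$. The result reproduces the centered sum over $[1,n]$ except at $2T_l$ indices, so
$$F_l([1,n])\le\varepsilon+2Md_n(E_l)+4MT_l/n.$$
By (2.5), $T_{l_n}/n\to0$. It remains to prove that $d_n(E_{l_n})\to0$ almost surely. Call $L$ *fast* if $a_L\le L^{-0.9}$ and *slow* otherwise. We treat separately the $n$ for which $l_n\in[L,2L)$ with $L$ fast and those with $L$ slow.

*Step 2: fast $L$.* Here $\pi_L\le L^{-0.8}$ for large $L$. Fix an integer $q\ge1$. Define vectors indexed by $l\in[L,2L)$:
$$\xi_l=\mathbb I_{E_l(-2T_l)},\qquad\zeta_l=\max_{0\le u<q}\mathbb I_{E_l(uT_l)}.$$
They are separated in time by at least $2^L$. Let $E_L'=\{\langle\xi,\zeta\rangle\ge1\}$. Replace each vector by zero when its squared norm exceeds $\sqrt L$. Markov's inequality and Lemma A.1 give
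$$\mathbb P(E_L')\le(1+q)\sqrt L\,\pi_L+qL\pi_L^2+10a_L\sqrt L\le CL^{-0.3}.$$
This is summable over powers of two.

Consider the times $t$ at which $E_l(t)$ holds but $E_L'(t+2T_l)$ fails. For such $t$, the event $E_l(t+uT_l)$ fails for $2\le u\le q+1$. So any $q+2$ consecutive terms of a residue class modulo $T_l$ contain at most two such times. It follows that
$$d_n(E_l)\le d_n(E_L')+2/q+5T_l/n.$$
Apply the ergodic theorem to the union of the $E_L'$ over fast $L\ge L_0$. Letting $L_0\to\infty$ and then $q\to\infty$ settles the fast case.

*Step 3: slow $L$.* By (2.6) and (2.7), for large slow $L$,
$$h_L\ge La_L\ge L^{0.1},\qquad\pi_L\le Ca_L\log L.$$
Fix $\delta>0$. Divide $[L,2L)$ into at most $2L/h_L$ groups $G$, each consisting of at most $h_L$ consecutive integers. Apply Lemma 2.4 to $(E_l)_{l\in G}$, with all parameters equal to $h_L$. We get an event $E_G$ of length $2^{\max G+3h_L}$ with
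$$\mathbb P(E_G)\le40a_L+32\delta^{-2}\pi_L.$$
This bound tends to zero and is at most $Ca_L\log L$. Summing over the groups of one $L$,
$$\sum_G\frac{\mathbb P(E_G)}{h_L}\le\frac{CLa_L\log L}{h_L^2}\le\frac{C\log L}{L^{0.1}},$$
which is summable over powers of two.

Apply Lemma 2.4 a second time, to all the $E_G$ with slow $L\ge L_0$, each with its parameter $h_L$. The resulting event $E^*$ has probability tending to zero as $L_0\to\infty$. For $l\in G$ we have $\max G\le l+h_L$, so
$$d_n(E_l)\le4\delta+d_n(E^*)+2\cdot2^{l+6h_L}/n.$$
For $l=l_n$ the last term tends to zero by (2.5). By the ergodic theorem, the upper limit of $d_n(E_{l_n})$ in the slow case is almost surely at most $4\delta+\mathbb P(E^*)$. Let $L_0\to\infty$ and then $\delta\to0$. ∎

## 3. Consistency and Metric Dimension

We now prove the main result. As in [7], the nearest neighbors are compared with a neighborhood of fixed mass. Stone's lemma fails in the presence of ties [15], so we remove the points that lie in too many neighborhoods and control them by Lemma 1.2.

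**Theorem 3.1.** *Let $\Omega$ be a separable metrically sigma-finite dimensional space, and let $k_n\to\infty$ and $k_n/n\to0$. Suppose that the sample path satisfies*
$$\sum_{m\le n}\frac{\alpha(m)}m=o(\log k_n).$$

*(i) Then $\mathbb E\int|\eta_n-\eta|\,d\nu\to0$, and the $k$-nearest neighbor rule is weakly consistent.*

*(ii) Suppose also that the path is stationary, and that either $\nu$ has no ties or $k_n/\log n\to\infty$. Then $\int|\eta_n-\eta|\,d\nu\to0$ almost surely, and the rule is strongly consistent.*

*Proof.* Let $\varepsilon=1/d$ for a positive integer $d$. Take $\delta$ from Lemma 1.2(i) and put $M=2/\delta$. The set
$$H_p=\Big\{x':\int K_p(x,x')\,\nu(dx)>Mp\Big\}$$
has $\nu(H_p)\le\delta/2$, by Fubini's theorem and Markov's inequality.

For $l\ge1$, consider the $d$ values $p=2^{-l}u/(2d)$ with $u=d+1,\dots,2d$. For each of them, the following functions of $(x,(x',y))$ are $(2^{-l},M)$-kernels:
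$$K_p(x,x')\mathbb I_{\{x'\notin H_p\}},\qquad yK_p(x,x')\mathbb I_{\{x'\notin H_p\}},\qquad2^{-l}\mathbb I_{\{x'\in H_p\}}.$$
Define $l_n$ by $k_n\le n2^{-l_n}<2k_n$. Let $\Phi_n$ be the sum of $F([1,n])$ over these $3d$ kernels with $l=l_n$. Proposition 2.2 gives $\mathbb E\Phi_n\to0$. In the stationary case, Proposition 2.5 gives $\Phi_n\to0$ almost surely.

For large $n$, choose among the $d$ values one with $k_n\le np\le(1+\varepsilon)k_n$. Put
$$\chi_i(x)=\mathbb I_{\{\rho(x,X_i)<r_p(x)\}}+\mathbb I_{\{\rho(x,X_i)=r_p(x),\ U_i<t_p(x)\}},$$
$$N_0=\frac1{np}\sum_{i=1}^n\chi_i,\qquad N_1=\frac1{np}\sum_{i=1}^n\chi_iY_i.$$
The means of $N_0$ and $N_1$ are $m_0=1$ and $m_1=\mathcal M_p(\eta\nu)$.

The indices with $\chi_i(x)=1$ and the $k_n$ nearest neighbors of $x$ are initial segments of the same order. Hence $|k_n\eta_n-npN_1|\le|k_n-npN_0|$. Since also $|\eta_n-m_1|\le1$,
$$|\eta_n-m_1|\le2\varepsilon+2\sum_{j=0,1}\min(1,|N_j-m_j|).\tag{3.1}$$

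Let $\bar N_j$ be the conditional mean of $N_j$ given the data. It is obtained by replacing $\chi_i(x)$ with $K_p(x,X_i)$. Let $\sigma_n$ be the restriction to $H_p$ of the empirical measure of $X_1,\dots,X_n$. The third kernel shows that $\sigma_n(\Omega)\le\delta/2+\Phi_n$.

Split $\bar N_j-m_j$ according to whether $X_i\in H_p$. The part outside $H_p$ has $L^1(\nu)$-norm at most $2\Phi_n$. The other part is bounded in absolute value by $\mathcal M_p\sigma_n+\mathcal M_p(\nu|_{H_p})$. So for large $n$, on the event $\{\Phi_n\le\delta/2\}$, Lemma 1.2(i) gives
$$\int\min(1,|\bar N_j-m_j|)\,d\nu\le2\Phi_n+2\varepsilon.\tag{3.2}$$

Given the data, the $\chi_i(x)$ are independent, so $\mathbb E(N_j(x)-\bar N_j(x))^2\le1/(np)\to0$. Together with (3.1), (3.2) and Lemma 1.2(ii), this gives $\limsup\mathbb E\int|\eta_n-\eta|\,d\nu\le10\varepsilon$. Letting $d\to\infty$ and using (1.2) proves (i).

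For (ii), if $\nu$ has no ties then $t_p=0$ and $N_j=\bar N_j$. The bound $10\varepsilon$ then holds almost surely.

Suppose instead that $k_n/\log n\to\infty$. For fixed $x$ and $0<\gamma\le1$, Bernstein's inequality, applied conditionally on the data, gives
$$\mathbb P\big(|N_j(x)-\bar N_j(x)|>\gamma,\ \bar N_0(x)\le2\big)\le2e^{-\gamma^2k_n/5}.$$
This is summable in $n$. By the Borel–Cantelli lemma, Fubini's theorem and bounded convergence,
$$\int_{\{\bar N_0\le2\}}\min(1,|N_j-\bar N_j|)\,d\nu\to0\quad\text{almost surely}.$$
By (3.2), eventually $\nu\{\bar N_0>2\}\le2\Phi_n+2\varepsilon$. Hence $\limsup\int|\eta_n-\eta|\,d\nu\le18\varepsilon$ almost surely. Let $d\to\infty$ and use (1.2). ∎

**Remark 3.2.** The alternative in (ii) cannot simply be deleted. With ties and very slowly growing $k_n$, strong consistency fails even for independent data [16, Section 2.3].

## 4. An Example of Inconsistency

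In this section we show that the condition of Theorem 3.1 is sharp. We build a stationary path in which a typical value occurs far more than $k_n$ times among the first $n$ observations. The repetitions accumulate over many time scales, while the dependence at each single scale stays small. Related patterns of recurring values appear in the urn model of Hammond and Sheffield [10].

### 4.1 The construction

Fix $\frac14\ge b_1\ge b_2\ge\dots>0$ and put
$$\theta_j=\frac{1+b_j}2\le\frac58,\qquad\gamma_j=\frac{b_j}{\theta_j}\le\frac25,\qquad q_0=1,\quad q_j=\frac1{\theta_1\cdots\theta_j}.$$
Let $\omega$ be a 2-adic integer, and let $d\omega$ be Haar measure. In this section a *block of level $j$* is a set of integers $[u,u+2^j)$ with $u\equiv\omega\pmod{2^j}$. For almost every $\omega$, each finite subset of $\mathbb Z$ lies in a block. We consider only such $\omega$.

For a block $I$, define a law $P_I$ on its non-empty subsets recursively. A block of level $0$ keeps its only point. A block of level $j\ge1$ keeps both halves with probability $b_j$, and otherwise keeps one half chosen by a fair coin. The procedure continues independently in the kept halves.

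A given half is kept with probability $\theta_j$. So the measures $q_jP_I$ are consistent under taking non-empty traces on sub-blocks. Apply Kolmogorov's extension theorem to the sets that meet a fixed block, and let that block increase. This gives a unique $\sigma$-finite measure $Q_\omega$ on non-empty sets $\Gamma\subseteq\mathbb Z$ such that
$$Q_\omega\{\Gamma\cap I=V\}=q_jP_I(\{V\})$$
for all blocks $I$ of level $j$ and all non-empty $V\subseteq I$. The construction gives the following *branching property*.

> Let $I$ and $I'$ be the two halves of a block of level $j$. Conditionally on $\Gamma\cap I\ne\emptyset$, the sets $\Gamma\cap I$, $\Gamma\cap I'$ and $\Gamma\setminus(I\cup I')$ are independent. The set $\Gamma\cap I'$ is non-empty with probability $\gamma_j$, and then has law $P_{I'}$.

Let $\pi$ be a probability measure on a space of *marks*. Let $\Pi$ be a Poisson process of *particles* $(\omega,\Gamma,z)$ with intensity $d\omega\,Q_\omega(d\Gamma)\,\pi(dz)$. Thus each particle has its own grid of blocks. The number of particles with $i\in\Gamma$ is Poisson with mean $1$. A particle is *visible at $i$* if it is the only such particle.

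Let $O_i$ be the mark of the particle visible at $i$, and let $O_i=\partial$ if there is none. Then $O_i\ne\partial$ with probability $1/e$, and given this event $O_i$ has law $\pi$. The intensity is invariant under $(\omega,\Gamma)\mapsto(\omega+1,\Gamma+1)$, so $(O_i)$ is stationary.

### 4.2 The mixing rate

We first bound the correlation between the past and the future of one particle.

**Lemma 4.1.** *Let $m\ge1$. Let $f,g\in L^2(Q_\omega)$ be functions of $\Gamma\cap(-\infty,0]$ and $\Gamma\cap[m,\infty)$ respectively, each vanishing when its argument is empty. Then*
$$\int|fg|\,dQ_\omega\le36\,b_{\lceil\log_2(m+1)\rceil}\|f\|\,\|g\|.$$

*Proof.* Let $I_h\subset I_{h+1}\subset\cdots$ be the blocks containing both $0$ and $m$, indexed by level. Then $2^h\ge m+1$. Cut $\mathbb Z$ at the midpoint of $I_h$ into half-lines $\mathbb Z^-\ni0$ and $\mathbb Z^+\ni m$. For $j>h$, the block $J_j=I_j\setminus I_{j-1}$ lies in one of them.

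Let $s^\pm$ be the least $j\ge h$ such that $\Gamma$ meets $I_j\cap\mathbb Z^\pm$. Put $f_i=f\,\mathbb I_{\{s^-=i\}}$ and $g_j=g\,\mathbb I_{\{s^+=j\}}$. We claim that
$$\int|f_ig_j|\,dQ_\omega\le4b_h(4/5)^{|i-j|}\|f_i\|\,\|g_j\|.\tag{4.1}$$
In every case the left side is at most $\|f_i\mathbb I_{\{s^+=j\}}\|\,\|g_j\mathbb I_{\{s^-=i\}}\|$.

If $i=j>h$, one of $f_i$ and $g_j$ is zero. If $i=j=h$, the branching property for the halves of $I_h$ shows that this product equals $\gamma_h\|f_h\|\,\|g_h\|$.

By symmetry it remains to consider $i<j$. We may assume $J_j\subseteq\mathbb Z^+$, since otherwise $g_j=0$. The function $f_i$ vanishes unless $\Gamma$ meets $I_{j-1}$, and it does not depend on $\Gamma\cap J_j$. The branching property gives
$$\|f_i\mathbb I_{\{s^+=j\}}\|^2\le\gamma_j\|f_i\|^2.$$

The function $g_j$ vanishes unless $\Gamma$ meets $J_j$, so condition on this event. Then $g_j$ is a function of $\Gamma\setminus I_{j-1}$ multiplied by the indicator that $\Gamma$ misses $I_{j-1}\cap\mathbb Z^+$. The trace $\Gamma\cap I_{j-1}$ is independent of $\Gamma\setminus I_{j-1}$. It is empty with probability $1-\gamma_j\ge3/5$, and it meets $I_i$ with probability $\gamma_j\theta_{i+1}\cdots\theta_{j-1}$. Hence
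$$\|g_j\mathbb I_{\{s^-=i\}}\|^2\le\tfrac53\gamma_j(5/8)^{j-i-1}\|g_j\|^2.$$
Since $\gamma_j\le2b_h$, this proves (4.1). Now sum over $i$ and $j$, using Cauchy–Schwarz and $\sum_{u\in\mathbb Z}(4/5)^{|u|}=9$. ∎

The passage from one particle to the whole process is the Poisson analogue of an argument of Kolmogorov and Rozanov [14] for Gaussian sequences.

**Lemma 4.2.** *Let $(W_i)$ be i.i.d. and independent of $\Pi$, and let $Z_i=\varphi(O_i,W_i)$ for a measurable map $\varphi$. Then $(Z_i)$ is stationary and $\alpha(m)\le9\,b_{\lceil\log_2(m+1)\rceil}$.*

*Proof.* Stationarity is clear. Take events in $\sigma(Z_i:i\le0)$ and $\sigma(Z_i:i\ge m)$. They are conditionally independent given $\Pi$. Their conditional probabilities $G^-,G^+\in[0,1]$ are functions of $(O_i)_{i\le0}$ and $(O_i)_{i\ge m}$ respectively. We must bound $|\operatorname{Cov}(G^-,G^+)|$.

In the $L^2$ space of the intensity, let $\mathcal H^-$ consist of the functions of $(\omega,\Gamma\cap(-\infty,0],z)$ that vanish when this trace is empty. Define $\mathcal H^+$ in the same way from $[m,\infty)$. Integrate Lemma 4.1 over $(\omega,z)$ and use Cauchy–Schwarz. The product of the orthogonal projections onto $\mathcal H^-$ and $\mathcal H^+$ then has norm at most
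$$c=\min\big(1,36\,b_{\lceil\log_2(m+1)\rceil}\big).$$
For their $r$-th tensor powers the norm is at most $c^r\le c$.

An added particle affects $G^-$ only through its mark and its trace on $(-\infty,0]$, and has no effect if that trace is empty. So the function $T_rG^-$ of Theorem A.2 lies in $(\mathcal H^-)^{\otimes r}$. Likewise $T_rG^+\in(\mathcal H^+)^{\otimes r}$. That theorem gives
$$|\operatorname{Cov}(G^-,G^+)|\le c\sum_{r\ge1}\frac{\|T_rG^-\|\,\|T_rG^+\|}{r!}\le c\sqrt{\operatorname{Var}G^-\operatorname{Var}G^+}\le\frac c4.\qquad∎$$

### 4.3 Inconsistency of the $k$-nearest neighbor rule

Call a particle *active* if $\Gamma$ meets $[1,n]$, and let $\lambda_n$ be the expected number of active particles. Put
$$H=\lfloor\log_2n\rfloor,\qquad R_n=\exp\big((b_1+\dots+b_H)/4\big).$$
For $n\ge2$ the interval $[1,n]$ contains a block of level $H-1$. Hence $q_H/2\le q_{H-1}\le\lambda_n\le n$, and $\lambda_n\to\infty$.

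**Lemma 4.3.** *Let $R_n\ge168$, and let $V'\subseteq V$ be measurable sets of marks with $\lambda_n\pi(V)\le1$. With probability at least $\lambda_n\pi(V')/33$, the following all hold: exactly one active particle has its mark in $V$, this mark lies in $V'$, and this particle is visible at least $R_n$ times in $[1,n]$.*

*Proof.* In the procedure defining $P_I$, one step at level $i$ multiplies the number of kept blocks by $1+u$, where $u\in[0,1]$ has conditional mean $b_i$. Since $1/(1+u)\le1-u/2$, a block of level $j$ satisfies
$$\int|\Gamma|^{-1}\,dP_I\le e_j:=\prod_{i\le j}(1-b_i/2).$$
The sequence $q_je_j$ has successive ratios $(2-b_j)/(1+b_j)\ge7/5$, and $e_H\le R_n^{-2}$.

The interval $[1,n]$ is a union of blocks, with at most two of each level $j\le H$. Markov's inequality in each of them gives
$$Q_\omega\{0<|\Gamma\cap[1,n]|<6R_n\}\le12R_n\sum_{j\le H}q_je_j\le\frac{42q_H}{R_n}\le\frac{\lambda_n}2.$$
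So the particles with mark in $V'$ and $|\Gamma\cap[1,n]|\ge6R_n$ have total intensity at least $\lambda_n\pi(V')/2$.

Fix such a particle, to be added to $\Pi$. With probability at least $1/e$, the process $\Pi$ has no active particle with mark in $V$. Independently of this, the remaining particles of $\Pi$ leave each given time uncovered with probability at least $1/e>1/3$. With probability at least $1/6$ they therefore leave at least a sixth of $\Gamma\cap[1,n]$ uncovered.

At most one particle can have the properties in the statement. By Mecke's equation, the required probability is at least $\lambda_n\pi(V')/(12e)$. ∎

**Theorem 4.4.** *Let $a(m)$ be non-increasing with limit zero, and suppose that $\sum_{m\le n}a(m)/m$ is not $o(\log k_n)$.*

*(i) In every uncountable complete separable metric space there is a stationary sample path with $\alpha(m)=O(a(m))$ for which the $k$-nearest neighbor rule is not weakly consistent.*

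*(ii) In $\mathbb R$, the path can be chosen so that $\nu$ has no ties and $\ell^*_\mu=0$.*

*Both statements hold for every method of breaking distance ties.*

*Proof.* There are $c>0$ and an infinite set $\mathcal N$ such that $\sum_{m\le n}a(m)/m\ge c\log k_n$ for $n\in\mathcal N$. In particular $a(m)>0$ for all $m$. Put
$$b_j=\min\{1/4,\ 8a(2^j)/c\}.$$
Every path of the form in Lemma 4.2 then has $\alpha(m)\le72a(m)/c$. Since $\sum_{m\le n}a(m)/m\le\sum_{j=0}^Ha(2^j)$ and $a(m)\to0$, we have $\log R_n\ge2\log k_n-O(1)$ on $\mathcal N$. Thus $R_n/k_n\to\infty$ along $\mathcal N$.

(i) The space contains a non-empty perfect set. Choose distinct points $x_*$ and $x_\emptyset$ in it, and $0<\varepsilon_0<\rho(x_*,x_\emptyset)/10$. Suppose that $\varepsilon_h$ and the points $x_s$, for binary words $s$ of length $h$, have been chosen. Pick distinct points $x_{s0},x_{s1}$ of the perfect set in $B(x_s,\varepsilon_h/2)$. Then take $0<\varepsilon_{h+1}\le\varepsilon_h/2$ smaller than a tenth of all distances between the new points.

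The nested balls $\bar B(x_s,\varepsilon_h)$ define a Cantor set $\mathcal C$. Each of its $2^h$ cells of level $h$ has diameter at most $2\varepsilon_h$, and lies at distance at least $8\varepsilon_h$ from the other cells and from $x_*$.

Let a mark be a pair $(v,y)$, where $v\in\mathcal C$ falls in each cell of level $h$ with probability $2^{-h}$, and $y$ is an independent label with $\mathbb P(y=1)=1/3$. Put $Z_i=O_i$ if $O_i\ne\partial$, and $Z_i=(x_*,0)$ otherwise. Then $\nu(\mathcal C)=1/e$ and $\eta=1/3$ on $\mathcal C$.

For large $n\in\mathcal N$, choose $h$ with $1/2<\lambda_n2^{-h}\le1$. Given $x\in\mathcal C$, let $\mathcal C_x$ be its cell of level $h$. Apply Lemma 4.3 with $V=\mathcal C_x\times\{0,1\}$ and $V'=\mathcal C_x\times\{1\}$. With probability at least $1/198$, the cell contains at least $k_n$ sample points, all labeled $1$. Every other sample point is strictly farther from $x$, so $g_n(x)=1$. Therefore
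$$\mathbb E\,\ell_\mu(g_n)-\ell^*_\mu\ge\frac13\int_{\mathcal C}\mathbb P(g_n(x)=1)\,\nu(dx)\ge\frac1{594e}.$$

(ii) Choose increasing $n_r\in\mathcal N$ with $R_{n_r}\ge2^{r+5}k_{n_r}$ for $r\ge1$. Let the marks be uniform on $[0,1]$. Let $W_i=(J_i,s_i,u_i)$ have independent coordinates: $\mathbb P(J_i=r)=2^{-r-1}$ for $r\ge0$, the sign $s_i$ is fair, and $u_i$ has the Cantor distribution on $[0,1]$. Put
$$Z_i=\begin{cases}(v,1)&\text{if }O_i=v,\ J_i=0,\\[2pt]\Big(\dfrac{\lfloor8n_rv\rfloor+s_i+u_i}{8n_r},\,0\Big)&\text{if }O_i=v,\ J_i=r\ge1,\\[6pt](5+u_i,0)&\text{if }O_i=\partial.\end{cases}$$
The measure $\nu$ is non-atomic, so it has no ties. Points labeled $0$ lie in a fixed Lebesgue null set, and points labeled $1$ are uniform. Hence $\ell_\mu^*=0$.

Let $n=n_r$ be large and $x\in[1/4,3/4]$. Apply Lemma 4.3 with
$$V=\Big\{v:|v-x|\le\frac1{2\lambda_n}\Big\},\qquad V'=\Big\{v\in V:|v-x|>\frac1{4\lambda_n}\Big\}.$$
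Its event has probability at least $1/66$. On this event let $v$ be the mark that it provides. No sample point labeled $1$ is closer to $x$ than $v$ is.

At each time when this particle is visible, there is an independent chance $2^{-r-2}$ that $J_i=r$ and $s_i$ points from $v$ towards $x$. Then $|X_i-v|\le1/(4n)\le1/(4\lambda_n)$, and almost surely $X_i$ lies strictly between $x$ and $v$. The number of such times is binomial with mean at least $8k_n$. By Chebyshev's inequality it is at least $k_n$ with probability at least $1/2$.

Thus $\mathbb P(g_n(x)=0)\ge1/132$. Since $\mu([1/4,3/4]\times\{1\})=1/(4e)$, the expected error does not tend to zero. ∎

### 4.4 A necessary and sufficient condition

Pestov [19, Theorem 1.2] proved the following. If a complete separable metric space is not sigma-finite dimensional, then for every $k_n\to\infty$ with $k_n/n\to0$ the rule fails to be weakly consistent for some i.i.d. sample path. Together with Theorems 3.1 and 4.4, this gives a complete criterion.

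**Corollary 4.5.** *Let $\Omega$ be an uncountable complete separable metric space. Let $a(m)$ be non-increasing with limit zero, and let $k_n\to\infty$ and $k_n/n\to0$. The following are equivalent.*

*(i) The $k$-nearest neighbor rule is weakly consistent for every stationary sample path with $\alpha(m)=O(a(m))$.*

*(ii) $\Omega$ is metrically sigma-finite dimensional and $\sum_{m\le n}a(m)/m=o(\log k_n)$.*

*If $k_n/\log n\to\infty$, both are equivalent to strong consistency for all these paths.*

**Example 4.6.** Let $\Omega$ be as in the corollary and sigma-finite dimensional.

(i) Stone's conditions $k_n\to\infty$ and $k_n/n\to0$ suffice for the rate $a$ if and only if $\sum a(m)/m<\infty$.

(ii) For $a(m)=(\log(m+1))^{-\theta}$ with $0<\theta<1$, the exact condition is $\log k_n/(\log n)^{1-\theta}\to\infty$. For $\theta=1$, it is that $k_n$ grows faster than every power of $\log n$.

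(iii) A sequence $(k_n)$ works for all stationary paths with $\alpha(m)\to0$ if and only if $\liminf\log k_n/\log n>0$. For necessity, suppose $\varepsilon_r=\log k_{n_r}/\log n_r$ decreases to zero, and take $a(m)=\varepsilon_r$ for $n_{r-1}<m\le n_r$.

## 5. Future Prospects

Two related questions are not settled here.

(I) We measured the error on an independent test point. It would be interesting to find the exact mixing condition when the test point is the next observation $X_{n+1}$.

(II) Stationarity enters only in the proof of strong consistency. We do not know the exact condition for strong consistency when the observations are merely identically distributed.

## Appendix: Auxiliary Results

**Lemma A.1** (Dehling and Philipp [6]). *Let $\xi$ and $\zeta$ be random vectors in a real separable Hilbert space, measurable with respect to $\sigma(Z_j:j\le i)$ and $\sigma(Z_j:j\ge i+m)$. If $\|\xi\|\le u$ and $\|\zeta\|\le v$ almost surely, then*
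$$|\mathbb E\langle\xi,\zeta\rangle-\langle\mathbb E\xi,\mathbb E\zeta\rangle|\le10\,\alpha(m)\,uv.$$
*If the space is $L^2(\kappa)$, the same bound holds for $\int|\operatorname{Cov}(\xi(s),\zeta(s))|\,\kappa(ds)$.*

The first assertion is a consequence of Grothendieck's inequality. The second follows by multiplying $\xi(s)$ by the deterministic sign of the covariance.

**Theorem A.2** ([17, Theorems 4.1 and 18.6]). *Let $\Pi$ be a Poisson process with $\sigma$-finite intensity $\Theta$.*

*(i) (Mecke's equation.) For measurable $f\ge0$,*
$$\mathbb E\sum_{w\in\Pi}f(w,\Pi)=\int\mathbb Ef(w,\Pi+\delta_w)\,\Theta(dw).$$

*(ii) (Fock space representation.) Put $D_wG(\Pi)=G(\Pi+\delta_w)-G(\Pi)$ and $T_rG(w_1,\dots,w_r)=\mathbb ED_{w_1}\cdots D_{w_r}G(\Pi)$. For square integrable $G$ and $G'$, the functions $T_rG$ and $T_rG'$ lie in $L^2(\Theta^r)$, and*
$$\operatorname{Cov}(G,G')=\sum_{r\ge1}\frac1{r!}\langle T_rG,T_rG'\rangle.$$

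## References

1. Assouad, P., Quentin de Gromard, T.: Recouvrements, dérivation des mesures et dimensions. Rev. Mat. Iberoam. **22**, 893–953 (2006)
2. Boente, G., Fraiman, R.: Robust nonparametric regression estimation for dependent observations. Ann. Statist. **17**, 1242–1256 (1989)
3. Cérou, F., Guyader, A.: Nearest neighbor classification in infinite dimension. ESAIM Probab. Stat. **10**, 340–355 (2006); corrected statement in [19]
4. Chaudhuri, K., Dasgupta, S.: Rates of convergence for nearest neighbor classification. Advances in Neural Information Processing Systems **27** (2014)
5. Collins, B., Kumari, S., Pestov, V.G.: Universal consistency of the $k$-NN rule in metric spaces and Nagata dimension. ESAIM Probab. Stat. **24** (2020), arXiv:2003.00894
6. Dehling, H., Philipp, W.: Almost sure invariance principles for weakly dependent vector-valued random variables. Ann. Probab. **10**, 689–701 (1982)
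7. Devroye, L., Györfi, L., Krzyżak, A., Lugosi, G.: On the strong universal consistency of nearest neighbor regression function estimates. Ann. Statist. **22**, 1371–1385 (1994)
8. Gao, Y., Hou, Y., Lin, Z.: Nearest-neighbor radii under dependent sampling. arXiv:2605.14343
9. Györfi, L., Pestov, V.G., Walk, H., Weiss, R.: On $k$-nearest-neighbor regression in metric spaces. arXiv:2610.41896
10. Hammond, A., Sheffield, S.: Power law Pólya's urn and fractional Brownian motion. Probab. Theory Related Fields **157**, 691–719 (2013)
11. Holst, M., Irle, A.: Nearest neighbor classification with dependent training sequences. Ann. Statist. **29**, 1424–1442 (2001)
12. Ibragimov, I.A.: A note on the central limit theorem for dependent random variables. Theory Probab. Appl. **20**, 135–141 (1975)
13. Irle, A.: On consistency in nonparametric estimation under mixing conditions. J. Multivariate Anal. **60**, 123–147 (1997)
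14. Kolmogorov, A.N., Rozanov, Yu.A.: On strong mixing conditions for stationary Gaussian processes. Theory Probab. Appl. **5**, 204–208 (1960)
15. Kumari, S.: Topics in Random Matrices and Statistical Machine Learning. PhD thesis, Kyoto University (2018), arXiv:1807.09419
16. Kumari, S., Pestov, V.G.: Universal consistency of the $k$-NN rule in metric spaces and Nagata dimension. II. ESAIM Probab. Stat. **28** (2024), arXiv:2305.17282
17. Last, G., Penrose, M.: Lectures on the Poisson Process. Cambridge University Press (2017)
18. Nobel, A.B.: Limits to classification and regression estimation from ergodic processes. Ann. Statist. **27**, 262–273 (1999)
19. Pestov, V.G.: Universal consistency of the $k$-NN rule in metric spaces and Nagata dimension. III. arXiv:2512.17058
20. Preiss, D.: Dimension of metrics and differentiation of measures. In: General Topology and its Relations to Modern Analysis and Algebra V, pp. 565–568. Heldermann, Berlin (1983)
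21. Stone, C.J.: Consistent nonparametric regression. Ann. Statist. **5**, 595–620 (1977)
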